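\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\sm}{\phi^{\mathrm{sm}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Private KNN-Shapley: Hubness and the Optimal\\
Privacy-Utility Tradeoff in Data Valuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KNN-Shapley is a widely used data valuation method, and its scores leak
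information about other data owners. Because it appeared hard to privatize,
earlier work replaced it with a threshold-based variant. We determine, up to
logarithmic factors, how accurately KNN-Shapley itself can be released under
joint differential privacy. The answer depends on the \emph{hubness} $h$ of the
data, which measures how much more often than average one record serves as a
neighbor. In dimension $d\gtrsim\log N$, the optimal total error over $N$ owners
is of order $\ln(1+\widetilde\Theta(\rho))$, where
$\rho=\sqrt{\min\{h,\eps K\sqrt d\}}/(\eps K)$, however large the validation set
is. For unrestricted data, vanishing error becomes possible at
$K\approx N^{1/3}\eps^{-2/3}$. The dependence on $h$ is attained by a near-linear
time mechanism that works for any distance, is private on every dataset, and does
not need to know $h$. The method extends to every predictor that reads only its
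$K$ nearest neighbors, with error logarithmic in $h$ for fixed $K$.
\end{abstract}

\section{Introduction}

Data valuation assigns to each training record a share of the performance of a
machine learning model. The scores are used to pay data owners and to find harmful
records. Each score depends on everyone else's data, so reporting it to its owner
is a disclosure about the other owners.

\textbf{KNN-Shapley.} Data Shapley \cite{GZ19} scores a record by its Shapley
value. For the $K$-nearest neighbor (KNN) classifier, all scores can be computed
exactly with one sort per validation point \cite{JDW19,WJ23}. This has made
KNN-Shapley a standard choice for large datasets.

\textbf{Motivation: can KNN-Shapley be privatized?} Wang, Zhu, Wang, Jia and
Mittal \cite{WZW23} gave a membership inference attack on these scores. They also
showed that the global sensitivity of a score is far larger than a typical score.
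Noise calibrated to it has total magnitude of order $N/(\eps K^2)$ even for one
validation point, and its guarantee degrades when owners collude. They therefore
changed the classifier, and obtained a collusion-resistant mechanism for
\emph{Threshold} KNN-Shapley, whose accuracy they measured experimentally. This
left open whether the original scores can be released accurately, and what limits
the accuracy. We answer both questions.

\underline{\textbf{The optimal privacy-utility tradeoff}} (Section~\ref{sec:limit}).
We give upper and lower bounds that match up to logarithmic factors. The lower
bound applies to every collusion-resistant mechanism. The obstacle it identifies
is the presence of \emph{hubs}, records that are neighbors of unusually many
validation points.

\underline{\textbf{An efficient mechanism for KNN-Shapley}} (Section~\ref{sec:mech}).
Our mechanism has the runtime of non-private KNN-Shapley up to logarithmic factors.
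On a dataset of hubness $h$, its error summed over all owners is
$\widetilde O(\sqrt h/(\eps K))$.

\underline{\textbf{Arbitrary top-$K$ predictors}} (Section~\ref{sec:topk}).
We extend the mechanism to any bounded utility that depends on the $K$ nearest
neighbors. This covers weighted KNN, KNN regression with a bounded loss, and
retrieval-augmented generation with a fixed retriever and generator. No stability
assumption is needed.

Related work is discussed in Appendix~\ref{app:related}. All proofs are in
Appendices~\ref{app:basic}--\ref{app:lower}.

\section{Background of Private Data Valuation}

\textbf{Setup \& Goal.} A trusted server holds $D=(z_1,\dots,z_N)$, where
$z_i=(x_i,y_i)$ belongs to owner $i$ and $y_i\in\cY$, $|\cY|\ge2$. The validation
set is public and has $m$ points, indexed by $t\in[m]$. Let $a_{ti}=1$ if $y_i$
equals the label of $t$, and $a_{ti}=0$ otherwise. Distances take values in a
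public set of size $R$, for example the floating-point numbers. Ties are broken by
owner index. We encode the pair (distance to $t$, index $i$), in lexicographic
order, as a \emph{key} $\kappa_{ti}\in[U]$, where $U$ is the least power of two
with $U\ge RN$. The \emph{rank} $r_{ti}$ is the number of keys $\kappa_{tj}$ that
are at most $\kappa_{ti}$. An owner knows her keys but not her ranks.

Throughout, $K\le N/2$, $(\ln N)/N\le\eps\le1$ and $0<\delta\le1/2$. We write
\[
L:=\big\lceil\log_2\big(8mNR|\cY|/(\eps\delta)\big)\big\rceil .
\]
The letters $c,C$ and the $O(\cdot)$ notation stand for absolute constants. A tilde
hides powers of $L$.

\textbf{Utility Function.} A \emph{top-$K$ utility} is
$v(S)=\frac1m\sum_t f_t(S_t)$. Here $S_t$ consists of the $\min\{K,|S|\}$ records
of $S$ nearest to $t$, and $f_t$ is any fixed function with values in $[0,1]$. The
Shapley value $\phi_i$ is the expected increase in $v$ when owner $i$ joins her
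predecessors in a uniformly random order.

\emph{KNN-Shapley} \cite{WJ23} is the case where $f_t$ is the fraction of records
with $a_{ti}=1$, and $f_t(\emptyset)=1/|\cY|$. We average over the validation set,
so $v\in[0,1]$. We measure error by $\E\norm{\widehat\phi-\phi}_1$, the total
amount by which the owners are mispaid.

\begin{definition}[Joint Differential Privacy \cite{KPRU14}]
A mechanism that sends $\widehat\phi_i$ to each owner $i$ is $(\eps,\delta)$-JDP if,
for all $D,D'$ that differ only in the record of one owner $j$ and all events
$\mathcal O$,
\[
\Pr[\widehat\phi_{-j}(D)\in\mathcal O]\le
e^\eps\Pr[\widehat\phi_{-j}(D')\in\mathcal O]+\delta .
\]
\end{definition}

This is the notion of collusion resistance used in \cite{WZW23}. It protects owner
$j$ even if all other owners pool their records and scores.

\section{Hubness \& the Limits of Privatization for KNN-Shapley}
\label{sec:limit}

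Let $n_k(j):=|\{t:r_{tj}\le k\}|$ count the validation points that have $j$ among
their $k$ nearest neighbors. For $k\le N$, its average over $j$ is $mk/N$. Records
far above the average are called hubs \cite{RNI10}.

\begin{definition}[Hubness]
Let $\bar n_k:=\max\{1,mk/N\}$. The hubness of $D$ is
$h(D):=\max_{j\in[N],\,k\ge K}n_k(j)/\bar n_k$.
\end{definition}

Every dataset satisfies $1\le h(D)\le\min\{m,N/K\}$. Now let the features lie in
$\{-B,\dots,B\}^d$ with the Euclidean distance, so that we may take $R=4dB^2+1$.
For KNN-Shapley, define
\[
\Err(h):=\sup_{\text{validation set}}\ \inf_{(\eps,\delta)\text{-JDP}}\
\sup_{D:\,h(D)\le h}\E\norm{\widehat\phi-\phi}_1 .
\]
The mechanisms must be private on all datasets. Only their accuracy is measured on
the restricted class.

\begin{theorem}[Optimal error of private KNN-Shapley]
\label{thm:main}
Suppose that $16\le h\le\min\{m,N/K\}$, $d\ge6\log_2N$, $B\ge N^C$, $\eps K\ge1$ and
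$\delta\le1/(40N)$. Then
\[
c\ln\Big(1+\frac{\rho}{\log^{3/2}N}\Big)\le\Err(h)\le C\ln\big(1+L^C\rho\big),
\qquad
\rho:=\frac{\sqrt{\min\{h,\ \eps K\sqrt d\}}}{\eps K}.
\]
The upper bound needs none of the five conditions.
\end{theorem}

The upper bound is the better of Theorems~\ref{thm:mech} and~\ref{thm:dim}. The
lower bound is proved in Appendix~\ref{app:lower}. We give two consequences for the
usual case $L=O(\log N)$.

\textbf{(1) Fixed $K$.} The norm $\norm{\phi}_1$ is $O(\log N)$. It has this order,
for example, when $m=1$ and two labels alternate along the ranking
(Lemma~\ref{lem:formula}). For fixed $K$ and $\eps$, Theorem~\ref{thm:main} gives
\[
\Err(h)=\Theta(\log\min\{h,d\})\pm O(\log\log N).
\]
So the error can be made negligible on the scale $\log N$ if and only if
$\min\{h,d\}=N^{o(1)}$.

\textbf{(2) Unrestricted data.} Let $m,d\ge N$ and $h=N/K$. Up to logarithmic
factors in the threshold, the error tends to zero when $K$ is above
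$N^{1/3}\eps^{-2/3}$, and is bounded away from zero when $K$ is below it.

\textbf{The attack behind the lower bound (overview).} Colluding owners place
\emph{probe} records near each validation point. A probe's score reveals how many
hubs are closer to that point than the probe is. The same hubs lie near many
validation points, so accurate scores answer many counting queries about a small
group of people. The attack can be run at ranks $K,2K,4K,\dots$ at once. Each scale
at which it fully succeeds forces a constant error, which explains the logarithm.

Large hubness cannot arise from independent samples in fixed dimension.

\begin{proposition}
\label{prop:iid}
Suppose the training and validation features are i.i.d.\ from any density on
$\mathbb R^d$. With probability at least $1-1/N$, the Euclidean rankings have
$h(D)\le C\,5^d(d+\log N)$.
\end{proposition}

\section{A Differentially Private Mechanism for KNN-Shapley}
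\label{sec:mech}

\subsection{Splitting the Shapley Value by Scale}

We use a non-recursive form of the known formulas
\cite{JDW19,WJ23,WMJ24,LP26}. Put $w_\ell:=1/(\ell(\ell-1))$. For
$r_{tj}>\max\{K,r_{ti}\}$, let
\[
\Delta_t(i,j):=K\cdot\E_{J}\big[f_t(J\cup\{i\})-f_t(J\cup\{j\})\big],
\]
where $J$ is a uniform $(K-1)$-subset of the records other than $i$ that are nearer
to $t$ than $j$. For $k\ge K$, define the \emph{tail}
\[
\chi^{(k)}_{ti}:=\sum_{j:\ r_{tj}>\max\{k,r_{ti}\}}w_{r_{tj}}\,\Delta_t(i,j).
\]

\begin{lemma}
\label{lem:formula}
For every top-$K$ utility, $\phi_i=\sm_i+\frac1m\sum_t\chi^{(K)}_{ti}$, where the
small-coalition term satisfies $|\sm_i|\le K/N$. For KNN-Shapley,
$\Delta_t(i,j)=a_{ti}-a_{tj}$ and
\[
\sm_i=\frac{\bar a_i-1/|\cY|}{N}+\frac{\bar a_i-\bar a}{N-1}\sum_{u=2}^K\frac1u,
\qquad \bar a_i:=\frac1m\sum_ta_{ti},\quad \bar a:=\frac1N\sum_i\bar a_i .
\]
Moreover, for KNN-Shapley and $k\ge K$,
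\begin{equation}
\sum_i\big|\chi^{(K)}_{ti}-\chi^{(k)}_{ti}\big|\le\ln\frac kK,
\qquad
\big|\chi^{(k)}_{ti}\big|\le\frac1{\max\{k,r_{ti}\}} .
\label{eq:tail}
\end{equation}
For a general top-$K$ utility, both bounds hold with an extra factor $K$.
\end{lemma}

\emph{Scale $k$} consists of the terms with $k<r_{tj}\le2k$. Write
$\omega_k(\ell):=w_\ell$ for $k<\ell\le2k$, and $\omega_k(\ell):=0$ otherwise. For a
set of owners $F$, let $r^F_{tj}$ be the rank of $j$ within $F$. For each $t$ and
$k$, define three measures on $[U]$:
\begin{itemize}
\item $\mu^{\mathrm c}$ has mass $1$ at the key of each $j\in F$ with $r^F_{tj}\le4k$;
\item for $a\in\{0,1\}$, $\mu^a$ has mass $k^2\omega_k(r^F_{tj})$ at the key of each
$j\in F$ with $a_{tj}=a$.
\end{itemize}
The \emph{table} $Y_{tk}(F)$ lists the masses that these measures give to all dyadic
intervals of $[U]$, divided by $5\sqrt L$. From at most $L$ entries each, owner $i$
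can read
\begin{equation}
\mathbf c_{tki}(F):=\mu^{\mathrm c}\big([1,\kappa_{ti}]\big),
\qquad
\psi_{tki}(F):=\frac1{k^2}\sum_{a\in\{0,1\}}(a_{ti}-a)\,\mu^a\big((\kappa_{ti},U]\big).
\label{eq:read}
\end{equation}
The first is her rank, capped at $4k$. For $F=[N]$, the second is scale $k$ of her
score at $t$.

\begin{remark}[\textbf{Intuition: why large global sensitivity is harmless}]
Scale $k$ has sensitivity $O(1/k^2)$ and involves only $O(k)$ owners at each
validation point. An owner can use her noisy rank to skip the scales that do not
involve her, and so avoid their noise. A record's privacy loss at scale $k$ comes
only from validation points at which its rank is $O(k)$. The remaining difficulty is
that even a dataset without hubs can be one change away from having one. Hubs must
therefore be removed, in a way that is stable under a change of one record.
\end{remark}

\subsection{The Mechanism}

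Let $W:=\lceil c_1L^2/\eps\rceil$, $\lambda:=c_2L^{5/2}$ and $\Lambda:=c_3L^4$, where
$c_1,c_2$ and then $c_3$ are sufficiently large absolute constants. For $\eta\ge1$ and
any integer $s$, put
\begin{align*}
A_\eta(s)&:=\big\{j:\ n_{k+s}(j)>\eta\,\bar n_k\ \text{for some }k\ge\max\{K,4W\}\big\},\\
Q_\eta&:=\min_{s\in\mathbb Z_{\ge0}}\big(s+|A_\eta(4W-s)|\big).
\end{align*}
Thus $A_\eta(s)$ contains the records that would be hubs if their ranks improved by
$s$. It grows with $s$.

\begin{enumerate}
\item \textbf{Estimate the hubness.} For each $\eta\in\{2,4,\dots,2^L\}$, add
independent Laplace noise of scale $6L/\eps$ to $Q_\eta$. Choose the least $\eta$ whose
noisy value is at most $W$. If there is none, take $\eta=2^L$.

\item \textbf{Remove hubs.} Draw independent uniform $\tau_j\in[W]$, and keep
$E:=\{j:j\notin A_\eta(\tau_j)\}$. The set $E$ stays secret. Removed owners still
receive scores.

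\item \textbf{Subsample the validation set.} Put
\[
k_0:=\max\{K,\lceil\Lambda\sqrt\eta/\eps\rceil\},\qquad
m':=\min\{m,\lceil\eps^2Nk_0/(\Lambda^2\eta)\rceil\}.
\]
If $m'=m$, let $T=[m]$. Otherwise let $T$ be a list of $m'$ independent uniform draws
from $[m]$. The scales are those $k\in\{k_0,2k_0,4k_0,\dots\}$ with $k<N$.

\item \textbf{Add noise.} Let $\bar n'_k:=\max\{1,m'k/N\}$ and
$\sigma_k:=\lambda\sqrt{\eta\bar n'_k}/\eps$. For each item $t$ of $T$ and each scale
$k$, add independent $\mathcal N(0,\sigma_k^2)$ noise to every entry of $Y_{tk}(E)$.
Add Laplace noise of scale $3/(\eps N)$ to $\bar a$.

\item \textbf{Read off the scores.} With hats denoting quantities computed from these
noisy statistics, send owner $i$ the following number, clipped to $[-1,1]$:
\[
\widehat\phi_i:=\widehat\phi^{\mathrm{sm}}_i+\frac1{m'}\sum_{t\in T}\sum_k
\ind[\widehat{\mathbf c}_{tki}\le3k]\ \widehat\psi_{tki}.
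\]
\end{enumerate}

\begin{theorem}[Private KNN-Shapley]
\label{thm:mech}
For any distance function and validation set, this mechanism is
$(\eps,\delta)$-JDP. On every dataset $D$,
\[
\E\norm{\widehat\phi-\phi}_1\le C\ln\Big(1+\frac{L^4\sqrt{h(D)}}{\eps K}\Big).
\]
\emph{\textbf{Runtime:}} given the distances, all $N$ scores are computed with
$mNL^{O(1)}$ arithmetic and sampling operations.
\end{theorem}

For i.i.d.\ data in fixed dimension, stored precisely enough to preserve the
rankings, Proposition~\ref{prop:iid} turns this bound into
$\widetilde O(1/(\eps K))$.

\textbf{Comparison with DP-TKNN-Shapley.}
\textbf{(1) Target.} We estimate the original KNN-Shapley scores, so no distance
threshold has to be chosen.
\textbf{(2) Large validation sets.} The mechanism of \cite{WZW23} composes over all
$m$ validation points and applies a nonlinear formula to noisy counts. Here a record
is charged only for nearby validation points. The noise in $\widehat\psi$ enters the
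score linearly, so it averages out.
\textbf{(3) Subsampling.} We subsample the validation set. This avoids the quadratic
cost that \cite{WZW23} identified for subsampling the training set.

\section{Private Data Shapley for Any Top-$K$ Predictor}
\label{sec:topk}

For a general utility, $\Delta_t(i,j)$ can depend on all of $z_i$, so a shared table
no longer gives the score. Instead, the server computes each owner's scale-$k$ term
and perturbs it separately. The removal of hubs is unchanged.

\begin{theorem}[Private top-$K$ Shapley]
\label{thm:topk}
For every top-$K$ utility there is an $(\eps,\delta)$-JDP mechanism such that, on every
dataset $D$,
\[
\E\norm{\widehat\phi-\phi}_1\le CK\ln\big(KL\,h(D)/\eps\big).
\]
\emph{\textbf{Runtime:}} it uses $\mathrm{poly}(m,N,L)$ operations and evaluations of
the functions $f_t$.
\end{theorem}

For fixed $K,\eps$ and $L=O(\log N)$, the error is $O(\log h(D)+\log\log N)$. Since
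KNN is a top-$K$ predictor, Theorem~\ref{thm:main} shows that the term $\log h$ cannot
be improved in general. We do not claim that the dependence on $K$ is optimal.

\section{Conclusion}

KNN-Shapley can be released with collusion resistance without changing the
classifier. Up to logarithmic factors, hubness and dimension determine the best
possible error. Our results are asymptotic. The factor $L^4$ is too large to give
useful numerical guarantees on current benchmarks, and we report no experiments.

\textbf{Future Work.}
\textbf{(1) Efficiency in the presence of hubs:} the mechanism that attains the
dimension term of Theorem~\ref{thm:main} takes exponential time.
\textbf{(2) Very low dimension:} our lower bound needs $d\gtrsim\log N$, and the
worst-case rate may be better below that.
\textbf{(3) Validation privacy:} as in \cite{WZW23}, the validation set is not
protected.

\appendix

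\section{Extended Related Work}
\label{app:related}

\paragraph{Privacy and Data Valuation.} The closest work is \cite{WZW23}, from which we
take the problem and the threat model. Watson et al.\ \cite{WAYS22} privatize a Shapley
value when marginal contributions to coalitions of size $s$ are $O(1/s)$. KNN does not
satisfy this assumption. Fu et al.\ \cite{FWC26} survey the sensitivity obstacles to
private valuation. Wang, Yang and Ma \cite{WYM26} estimate Threshold KNN-Shapley under
local privacy, with lower bounds for specified reporting protocols. We know of no earlier
matching bounds for KNN-Shapley over all jointly private mechanisms.

\paragraph{Tools from Differential Privacy.} Reading individual outputs from a shared
private summary is the billboard method \cite{HHR14}, also used in \cite{WZW23}. Dyadic
tables come from \cite{DNPR10,CSS11}. Charging a record only for the queries it affects
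appears in \cite{KMS21}, and for threshold neighborhoods in \cite{ZZGW23}. There, whether
a record is charged can be decided without looking at the other records, which fails for
ranks. Our treatment of hubs draws on propose-test-release \cite{DL09}, degree truncation
for graphs \cite{KNRS13} and randomized filtering \cite{TCK22}. The dimension bound uses
\cite{GGK25} as a black box.

Lemma~\ref{lem:count} is an average-error version of the lower bound of Bun, Ullman and
Vadhan \cite{BUV14}. We prove it using Hadamard reconstruction \cite{DY08} and
fingerprinting \cite{DSS15}. The new part of our lower bound is the embedding of these
queries into Shapley scores at many scales with controlled hubness.
Proposition~\ref{prop:iid} is Stone's cone argument \cite{Sto77}.

\section{Details about the Shapley Formula \& Hubness}
\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Fix $t$. With probability $K/N$, owner $i$ has fewer than $K$ predecessors. Let $\sm_i$ be
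the contribution of this event, averaged over $t$. Otherwise, $i$ changes the utility only
if she displaces her $K$th nearest predecessor $j$. The rank $\ell$ of $j$ then exceeds
$\max\{K,r_{ti}\}$. Let $J$ be the $K-1$ nearer predecessors. Among the $\ell$ nearest
records, exactly $J\cup\{j\}$ precedes $i$ with probability $K!(\ell-1-K)!/\ell!$.
Multiplying by the $\binom{\ell-2}{K-1}$ choices of $J$ gives $Kw_\ell$, which proves the
formula.

For KNN, the expression for $\Delta_t$ is immediate. With no predecessors, the marginal
contribution is $a_{ti}-1/|\cY|$. With $u-1\in[1,K-1]$ predecessors, its mean is
$\frac1u\big(a_{ti}-\frac1{N-1}\sum_{j\ne i}a_{tj}\big)$. Each case has probability $1/N$,
which gives $\sm_i$.

Finally, $|\Delta_t|\le1$ for KNN and $|\Delta_t|\le K$ in general. The record of rank
$\ell$ appears in $\ell-1$ tails, $(\ell-1)w_\ell=1/\ell$, and $\sum_{\ell>u}w_\ell=1/u$.
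These facts give \eqref{eq:tail}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:iid}]
Fix $j$ and $k\le N$. A maximal $\frac12$-separated subset of the unit sphere divides the
directions at $x_j$ into at most $5^d$ cones, in each of which all angles are below
$60^\circ$. If $x,x'$ lie in one cone and $\norm{x'-x_j}\le\norm{x-x_j}$, then
$\norm{x-x'}<\norm{x-x_j}$. Order a cone by distance from $x_j$. It follows that a
validation point in the cone with $r_{tj}\le k$ is preceded by fewer than $k$ training
points.

Condition on $x_j$ and on the unordered set of all other features. Extend the order of the
cone to all these points. The pattern of training and validation points is uniformly
random, so it can be generated by sorting $N-1$ and $m$ uniform numbers in $[0,1]$. Let
$\xi=C(d+\log N)$ and $u=4(k+\xi)/N$. If $u<1$, Chernoff bounds show that, with probability
$1-2e^{-c\xi}$, the interval $[0,u]$ contains at least $k$ training numbers and at most
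$6mu+\xi$ validation numbers. The cone then contributes at most $6mu+\xi=O(\xi\bar n_k)$ to
$n_k(j)$. If $u\ge1$, this bound is trivial. Take a union bound over $j$, $k$ and the cones.
\end{proof}

\section{Details for the Private Mechanisms}

Let $\beta:=2^{-10L}$. There are at most $L$ scales and at most $L$ levels of dyadic
intervals, and every scale satisfies $k\ge\max\{K,4W\}$. We use two standard facts.
First, a sum of independent Bernoulli variables is at least $u$ with probability at most
$2^{-u}$, provided that $u$ is at least six times its mean. Second, for $\eps'<1$, adding
standard Gaussian noise makes two vectors $(\eps',\delta')$-indistinguishable if their
$\ell_2$ distance is less than $\eps'/\sqrt{2\ln(1.25/\delta')}$ \cite[Theorem A.1]{DR14}.

\subsection{Stability of the Hub Test and of the Table}

Let $D,D'$ differ in owner $j_0$, and write $A'_\eta,Q'_\eta,E'$ for the objects defined
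from $D'$. Every rank of every other owner changes by at most one. Hence
\begin{equation}
A'_\eta(s)\subseteq A_\eta(s+1)\cup\{j_0\}\quad\text{for all }s,
\label{eq:shift}
\end{equation}
and the same holds with $D$ and $D'$ exchanged.

\begin{lemma}
\label{lem:test}
Step 1 is $\eps/3$-differentially private. With probability at least $1-\beta$, its output
satisfies $\eta\le4h(D)$ and $|A_\eta(2W)|\le2W$.
\end{lemma}

\begin{proof}
If $s$ attains $Q_\eta$, then \eqref{eq:shift} gives
$Q'_\eta\le s+1+|A'_\eta(4W-s-1)|\le Q_\eta+2$. So the $L$ values have total sensitivity
$2L$, which gives privacy.

If $\eta\ge2h(D)$ and $k\ge\max\{K,4W\}$, then
$n_{k+4W}(j)\le n_{2k}(j)\le\eta\bar n_k$ for all $j$. Hence $Q_\eta=0$. With probability
$1-\beta$, all $L$ noises have magnitude at most $W$. Then the least power of two that is at
least $2h(D)$ passes the test, so $\eta\le4h(D)$. Also $Q_\eta\le2W$ for the chosen $\eta$.
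Its minimizer $s$ is at most $2W$, so $|A_\eta(2W)|\le|A_\eta(4W-s)|\le2W$.
\end{proof}

\begin{lemma}
\label{lem:local}
Adding one record to $F$ changes each $\psi_{tki}(F)$ by at most $3/k^2$. If $F$ omits at
most $3W$ owners and $j\notin F$, then
\begin{equation}
\norm{Y_{tk}(F\cup\{j\})-Y_{tk}(F)}_2\le\ind[r_{tj}\le5k].
\label{eq:local}
\end{equation}
\end{lemma}

\begin{proof}
The new record receives weight at most $w_{k+1}$. Each later record moves from some rank
$\ell$ to $\ell+1$. The sequence $\omega_k$ has total variation $2w_{k+1}$, so the weights
change by at most $3w_{k+1}\le3/k^2$ in total. This proves the first claim, and shows that
$(\mu^0,\mu^1)$ changes by at most $3$ in $\ell_1$. The measure $\mu^{\mathrm c}$ changes by
at most $2$. So the masses at each dyadic level change by at most $5$ in $\ell_2$, and the
table changes by at most $1$. If $r_{tj}>5k$, then $j$ has rank above $5k-3W\ge4k$ in
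$F\cup\{j\}$, and nothing changes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mech}}
\label{app:mechproof}

\textbf{Privacy.} The scores of the owners other than $j_0$ are functions of their own
records, $\eta$, $T$, the noisy tables and the noisy $\bar a$. Fix $\eta$ with
$|A_\eta(2W)|\le2W$ on $D$. Run Steps 2--3 on $D$ and $D'$ with the same $\tau$ and $T$.

Let $F_0=(E\cap E')\setminus\{j_0\}$. By \eqref{eq:shift}, every owner outside $F_0$ lies in
$A_\eta(W+1)\cup\{j_0\}$. So $F_0$ omits at most $3W$ owners. For $j\ne j_0$,
\eqref{eq:shift} also shows that at most one value of $\tau_j$ puts $j$ in exactly one of
$E,E'$. These events are independent, and their expected number is at most $2W/W=2$. Hence,
with probability $1-\beta$,
\[
|E\setminus F_0|+|E'\setminus F_0|\le12L+2 .
\]
Every $j\in E$ lies outside $A_\eta(0)$, and so has $n_{5k}(j)\le5\eta\bar n_k$. The expected
number of items $t$ of $T$ with $r_{tj}\le5k$ is therefore at most
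$5\eta\bar n_km'/m\le5\eta\bar n'_k$. With probability $1-2\beta$, this number is at most
$30L\eta\bar n'_k$ for all scales and all $j\in E$, and likewise for all $j\in E'$ with the
ranks of $D'$.

Condition on $\tau,T$ satisfying these events. The tables of $F_0$ are the same under $D$ and
$D'$. Pass from $F_0$ to $E$ within $D$, and from $F_0$ to $E'$ within $D'$, one record at a
time. By \eqref{eq:local}, the two vectors $(Y_{tk}/\sigma_k)_{t\in T,k}$ are at $\ell_2$
distance at most
\begin{equation}
(12L+2)\Big(\sum_k\frac{30L\eta\bar n'_k}{\sigma_k^2}\Big)^{1/2}
=O\Big(\frac{L^2\eps}{\lambda}\Big)=O\Big(\frac{\eps}{c_2\sqrt L}\Big).
\label{eq:sens}
\end{equation}
For large $c_2$, the noisy tables are thus $(\eps/3,\delta/2)$-indistinguishable.

Now take any event about $\eta$, $T$ and the noisy tables. Let $p_\eta,p'_\eta$ be its
conditional probabilities given $\eta$ under $D,D'$. We have shown that
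$p_\eta\le e^{\eps/3}p'_\eta+\delta/2+3\beta$ whenever $|A_\eta(2W)|\le2W$. By
Lemma~\ref{lem:test},
\[
\sum_\eta\Pr_D[\eta]\,p_\eta\le e^{2\eps/3}\sum_\eta\Pr_{D'}[\eta]\,p'_\eta+\delta/2+4\beta .
\]
Composing with the $\eps/3$-private release of $\bar a$ proves $(\eps,\delta)$-JDP.

\textbf{Accuracy.} Condition on an $\eta$ as in Lemma~\ref{lem:test}, so that $E$ omits at most
$2W$ owners. For each scale, Step 3 gives
\[
\Lambda^2\eta\bar n'_k/\eps^2\le\max\{k_0^2,\ (k_0+k_0^2/N)k\}\le2k^2 .
\]
So the noise in $\widehat{\mathbf c}_{tki}$ has standard deviation at most
$5L\sigma_k\le8(c_2/c_3)k/\sqrt L$. With probability $1-\beta$, every such noise has magnitude
below $k$. This event is independent of the noise in $\widehat\psi$. On it:
\begin{itemize}
\item If a term is skipped in Step 5, then $\mathbf c_{tki}(E)>2k$, and so $\psi_{tki}(E)=0$.
\item If a term is used, then $\mathbf c_{tki}(E)<4k$, and so $r_{ti}\le4k+2W\le5k$.
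\end{itemize}
Since $\sum_k\psi_{tki}([N])=\chi^{(k_0)}_{ti}$, the error in the tails has four parts.

\emph{(i) Omitted scales.} By \eqref{eq:tail}, these cost at most $\ln(k_0/K)$.

\emph{(ii) Subsampling.} By \eqref{eq:tail}, $\sum_i(\chi^{(k_0)}_{ti})^2\le2/k_0$ for each $t$.
If $m'<m$, Cauchy--Schwarz bounds the expected $\ell_1$ sampling error by
$\sqrt{2N/(k_0m')}\le\sqrt{2\eta}\,\Lambda/(\eps k_0)$.

\emph{(iii) Removed records.} Both $\psi_{tki}(E)$ and $\psi_{tki}([N])$ vanish when
$r_{ti}\ge3k$. Otherwise they differ by at most $6W/k^2$, by Lemma~\ref{lem:local}. The cost is
at most $\sum_k18W/k\le36W/k_0$.

\emph{(iv) Noise.} Let owner $i$ use $u_i$ terms at scale $k$. Then $\sum_iu_i\le5km'$, so
\[
\sum_i\sqrt{u_i}\le\min\big\{5km',\sqrt{5km'N}\big\}\le5km'/\sqrt{\bar n'_k}.
\]
Her terms carry independent centered noises of standard deviation at most $5L\sigma_k/k^2$. The
expected cost at scale $k$ is therefore at most
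\begin{equation}
\frac{5L\sigma_k}{k^2}\cdot\frac{5k}{\sqrt{\bar n'_k}}=\frac{25L\lambda\sqrt\eta}{\eps k}.
\label{eq:noise}
\end{equation}

The four parts total $\ln(k_0/K)+O(\Lambda\sqrt\eta/(\eps k_0))$. Put
$x=\Lambda\sqrt\eta/(\eps K)$. The total is $O(x)$ if $x\le1$, and at most $\ln x+O(1)$ otherwise.
In both cases it is $O(\ln(1+x))$.

The noise in $\bar a$ costs $O(\ln N/(\eps N))$. Since $|\phi_i|\le1$, clipping does not increase
the error, and it limits the cost of the two failure events to $4N\beta$. Both terms are
$O(\min\{1,L/(\eps K)\})$. The bound follows from $\eta\le4h(D)$.

\textbf{Runtime.} Sort the keys for each $t$, and sort the ranks $r_{(1)}\le\dots\le r_{(m)}$ of
each owner $j$. Then $j\in A_\eta(s)$ if and only if some $u\in[m]$ has $u>\eta\bar n_k$ for
$k=\max\{K,4W,r_{(u)}-s\}$. Binary search over $s\in[-N,N]$ finds the least such $s$, if there is
one. These thresholds determine $Q_\eta$ and $E$. Step 5 reads $O(mNL^2)$ table entries. Each is
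computed from prefix sums, and its noise is drawn when it is first read. \qed

\subsection{Proof of Theorem~\ref{thm:topk}}

We make three changes. We estimate $\sm_i$ by zero, at total cost at most $K$. We take
$k_0=\lceil(K\Lambda/\eps)^2\eta\rceil$, which is at least the previous value and exceeds $K$.
Finally, we redefine
\[
\psi_{tki}(F):=\sum_{j\in F:\ \kappa_{tj}>\kappa_{ti}}
\omega_k\big(r^{F\cup\{i\}}_{tj}\big)\,\Delta^{F\cup\{i\}}_t(i,j),
\]
where the superscript means that ranks and the random set $J$ are taken within $F\cup\{i\}$. The
table keeps its entries for $\mu^{\mathrm c}$. Those for $\mu^0,\mu^1$ are replaced by one entry
$k^{3/2}\psi_{tki}(F)/(10K^2)$ for each owner $i$, which is used only for her score.

\textbf{Sensitivity.} Add a record $j'\ne i$ to $F$. As in Lemma~\ref{lem:local}, the weights change
by at most $3/k^2$ in total, which contributes at most $3K/k^2$. Now consider a record $j$ behind
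$j'$, with new rank $\ell>k$. The new random set $J$ contains $j'$ with probability
$(K-1)/(\ell-2)\le K/k$. Conditioned on avoiding $j'$, it has the old distribution. So
$\Delta_t(i,j)$ changes by at most $2K^2/k$. As $\sum_\ell\omega_k(\ell)\le1/(2k)$, the value
$\psi_{tki}$ changes by at most $4K^2/k^2$. Adding $i$ herself does not change it.

If $F$ omits at most $3W$ owners, only owners with $r_{ti}<3k$ are affected, and nobody is affected
if $r_{tj'}>5k$. The squared change in the table is at most $(2/5)^2+3(4/10)^2<1$. So
\eqref{eq:local} holds.

\textbf{Privacy.} Delete the entries of owner $j_0$. The remaining entries for $F_0$ agree under
$D$ and $D'$, so the proof in Appendix~\ref{app:mechproof} applies unchanged.

\textbf{Accuracy.} We still have $\sum_k\psi_{tki}([N])=\chi^{(k_0)}_{ti}$, and $\psi_{tki}(F)=0$
when $\mathbf c_{tki}(F)\ge2k$. Parts (i)--(iii) now cost $K\ln(k_0/K)$,
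$O(K\Lambda\sqrt\eta/(\eps k_0))$ and $O(K^2W/k_0)$. The last two are $O(K)$. In \eqref{eq:noise},
the standard deviation becomes $10K^2k^{-3/2}\sigma_k$. So part (iv) costs
$O(K^2\lambda\sqrt{\eta/k_0}/\eps)=O(K)$. This gives the stated bound.

\textbf{Runtime.} By Hoeffding's inequality, $\mathrm{poly}(m,N,L)$ samples of $J$ estimate all the
required values of $\Delta_t$ to within $1/(mNL)$, with probability $1-\beta$. Each of the at most
$mNL$ owner entries then moves by at most $\sqrt N/(mNL)$, so the tables move by at most $1$ in
$\ell_2$. This adds $2\eps/\lambda$ to \eqref{eq:sens}, $2\beta$ to the additive privacy term, and
$O(1)$ to the error. All three are absorbed by the constants. \qed

\subsection{An Upper Bound in Terms of the Dimension}

\begin{theorem}
\label{thm:dim}
For Euclidean features in $\{-B,\dots,B\}^d$, there is an $(\eps,\delta)$-JDP mechanism for
KNN-Shapley with error at most $C\ln(1+L^Cy)$ on every dataset, where $y=d^{1/4}/\sqrt{\eps K}$.
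\end{theorem}

We use the following result of Ghazi et al.\ \cite[Theorem 3.1]{GGK25}. Let $\mathcal F$ be a family
of counting queries on a finite domain $\mathcal X$, and let $0<\zeta<1/2$ and $\eps\le1$. There is
an $(\eps,\delta)$-differentially private algorithm on $N$ records that, with probability $1-\beta$,
answers every $f\in\mathcal F$ to within $\zeta f(D)+\alpha$. Here $\alpha=O(\alpha_0\log^C\alpha_0)$
and
\[
\alpha_0=\frac{(\log N\,\log(1/\delta))^{3/2}\sqrt{\log|\mathcal X|}\,\log(|\mathcal F|/\beta)}{\zeta\eps}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Include the owner index in each record, so that $\log|\mathcal X|=O(dL)$. For each $t$ and
$\kappa\in[U]$, ask for the number $F_t(\kappa)$ of keys that are at most $\kappa$, and for the number
$F^+_t(\kappa)$ of those with $a_{tj}=1$. Use privacy parameters $(\eps/2,\delta)$ and
$\zeta=\min\{y,1/L\}/16$. We may take $\alpha=L^{C}\sqrt d/(\zeta\eps)$.

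From the answers alone, choose a dataset $\widetilde D$ of size $N$ for which they satisfy the
accuracy guarantee, or a fixed dataset if there is none. With probability $1-\beta$, $D$ itself
qualifies. In that case both $|\widetilde F_t-F_t|$ and $|\widetilde F^+_t-F^+_t|$ are at most
$4(\zeta F_t+\alpha)$ everywhere.

Fix $t$. Let $a_{(\ell)}$ and $\tilde a_{(\ell)}$ be the agreement bits at rank $\ell$ in $D$ and
$\widetilde D$, taken to be zero for $\ell>N$. Put $k_0=\max\{K,\lceil16\alpha\rceil\}$. Owner $i$
estimates her tail by
\[
\sum_{\tilde u<\ell\le N}w_\ell\,(a_{ti}-\tilde a_{(\ell)}),\qquad
\tilde u=\max\{k_0,\widetilde F_t(\kappa_{ti})\}.
\]
She averages over $t$, adds $\widehat\phi^{\mathrm{sm}}_i$ computed as before, and clips. This uses
only private releases and her own record, so it is JDP.

Let $u=\max\{k_0,r_{ti}\}$. Then $|\tilde u-u|\le4(\zeta u+\alpha)\le u/2$. So replacing $\tilde u$ by
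$u$ changes the estimate by $O(\zeta/u+\alpha/u^2)$.

Next let $e(\ell)=\sum_{\ell'\le\ell}(\tilde a_{(\ell')}-a_{(\ell')})$. For $\ell\le N$, choose
$\kappa$ with $F_t(\kappa)=\ell$. Partial sums of bits are $1$-Lipschitz, so
\[
|e(\ell)|\le|\widetilde F_t(\kappa)-F_t(\kappa)|+|\widetilde F^+_t(\kappa)-F^+_t(\kappa)|
\le8(\zeta\ell+\alpha).
\]
The final bound also holds for $\ell>N$, where $e$ is constant. Summation by parts gives
\[
\Big|\sum_{\ell>u}w_\ell(\tilde a_{(\ell)}-a_{(\ell)})\Big|
=\Big|-w_{u+1}e(u)+\sum_{\ell>u}(w_\ell-w_{\ell+1})e(\ell)\Big|
=O\Big(\frac\zeta u+\frac\alpha{u^2}\Big).
\]
Summing over owners and using \eqref{eq:tail}, the error in the tails is at most
\[
\ln(k_0/K)+O(\zeta L+\alpha/k_0)=O\big(\zeta L+\ln(1+\alpha/K)\big).
\]
Here $\zeta L\le\min\{1,Ly\}$ and $\alpha/K\le L^{O(1)}\max\{y,y^2\}$. The noise in $\bar a$ and the
failure event cost $O(\min\{1,Ly^2\})$. The theorem follows.
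\end{proof}

\section{Details for the Lower Bound}
\label{app:lower}

\subsection{A Hard Family of Counting Queries}

Let $n\ge0$ and $p,\nu\ge1$ be integers, and put $G=2^n$. Each $g\in\{0,1\}^n$ labels a group of $\nu$
people, and each person $j$ holds a secret $Z_j\in\{\pm1\}^p$. To generate the secrets, draw
independent uniform $P_{gb}\in[-1,1]$ for $b\in[p]$. Then draw the bits $Z_{jb}$ in group $g$
independently with mean $P_{gb}$.

There are $q=G(n+1)p$ queries, indexed by $(u,\theta,b)\in\{0,1\}^n\times\{0,\dots,n\}\times[p]$.
Query $(u,\theta,b)$ counts the people with $\ip ug\ge\theta$ and $Z_{jb}=1$.

\begin{lemma}
\label{lem:count}
Suppose $\eps\le1$, $\delta\le1/(40G\nu)$ and $\nu\le\max\{1,\sqrt p/(40\eps)\}$. Every algorithm that
is $(\eps,\delta)$-differentially private in the secrets has expected absolute error, averaged over
the queries, at least $\nu\sqrt G/(80(n+1))$.
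\end{lemma}

\begin{proof}
Let $V_{gb}$ be the sum of $Z_{jb}$ over group $g$, and let $H_{ug}=(-1)^{\ip ug}$. For
$x\in\{0,\dots,n\}$ we have $(-1)^x=1+2\sum_{\theta=1}^n(-1)^\theta\ind[x\ge\theta]$. So $(HV)_{ub}$ is
a known affine function of the $n+1$ counts $(u,\cdot,b)$, with coefficients of magnitude at most $4$.
An algorithm with average error $e$ therefore gives an estimate $X$ of $HV$ with average entrywise
error $e'\le4(n+1)e$.

Put $f=H\operatorname{sign}(X)/\sqrt G$, with signs in $\{\pm1\}$. Then $\sum_gf_{gb}^2=G$ for each $b$.
The $V_{gb}$ are i.i.d.\ and symmetric; let $\bar V=\E|V_{gb}|$. Khintchine's inequality and
Cauchy--Schwarz give $\E|(HV)_{ub}|\ge\sqrt{G/2}\,\bar V$. Since
$\operatorname{sign}(x')\,x\ge|x|-2|x'-x|$,
\begin{equation}
\frac{\E\ip fV}{Gp}\ge\frac{\bar V}{\sqrt2}-\frac{2e'}{\sqrt G}.
\label{eq:corr}
\end{equation}
We now bound the left side using privacy.

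\textbf{Case 1: $\nu=1$.} The bits are independent and uniform, and $\bar V=1$. Fix $(g,b)$, and compare
the output distributions given $V_{gb}=1$ and $V_{gb}=-1$. Apply privacy to the positive and negative
parts of $f_{gb}$, both of which are at most $\sqrt G$. Since $x\le e^\eps x'+\delta\sqrt G$ implies
$x-x'\le\tanh(\eps/2)(x+x')+\delta\sqrt G$, we get
\[
\E[f_{gb}V_{gb}]\le\tfrac12\E|f_{gb}|+\delta\sqrt G .
\]
As $\sum_g|f_{gb}|\le G$, the left side of \eqref{eq:corr} is at most $0.525$.

\textbf{Case 2: $\nu\ge2$.} Here $\bar V\ge\nu\E|P_{gb}|=\nu/2$. The uniform prior gives
$\E[P_{gb}\mid Z]=V_{gb}/(\nu+2)$, and $f$ is independent of $P$ given $Z$. For $j$ in group $g$, let
$I_j=\ip{f_g}{Z_j-P_g}$. Then
\[
\sum_j\E I_j=\E\ip f{V-\nu P}=\frac2{\nu+2}\,\E\ip fV .
\]
Define $I'_j$ in the same way, but compute $f$ after replacing $Z_j$ by an independent copy given $P$.
Then $\E I'_j=0$ and $\E|I'_j|\le\E\norm{f_g}_2$. Both variables have magnitude at most $2p\sqrt G$.
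Applying privacy to their positive and negative parts gives
\[
\E I_j\le\sinh(\eps)\,\E|I'_j|+4\delta p\sqrt G\le2\eps\,\E\norm{f_g}_2+4\delta p\sqrt G .
\]
Now use $\sum_g\norm{f_g}_2\le G\sqrt p$ and $(\nu+2)/2\le\nu$. The left side of \eqref{eq:corr} is at
most $\nu(2\nu\eps/\sqrt p+4\delta\nu\sqrt G)\le0.15\nu$.

In both cases \eqref{eq:corr} gives $2e'/\sqrt G\ge\nu/10$, which proves the lemma.
\end{proof}

\subsection{Embedding the Queries in KNN-Shapley Scores}

Put $h_0=\lfloor h/16\rfloor$ and $k_s=2^sK$.

\begin{lemma}
\label{lem:embed}
Assume the conditions of Theorem~\ref{thm:main}. Let the integers $n\ge0$ and
$p,S,\nu_0,\dots,\nu_{S-1}\ge1$ satisfy
\[
p+3n+3\le d,\qquad q(2^S-1)\le h_0,\qquad G\nu_s\le k_s,\qquad
\nu_s\le\max\{1,\sqrt p/(40\eps)\}.
\]
Then $\displaystyle\Err(h)\ge\sum_{s=0}^{S-1}\frac{\nu_s\sqrt G}{2560\,(n+1)\,k_s}$.
\end{lemma}

\begin{proof}
\textbf{The records.} Let $M=\lfloor\min\{m,N/(2K)\}/h_0\rfloor\ge1$. Divide the owners as evenly as
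possible into $M$ clusters. Each cluster has one validation location for each of the $q$ queries. Spread
the $m$ validation points as evenly as possible over these $Mq\le m$ locations. Each location then
carries a fraction of the validation set between $1/(2Mq)$ and $2/(Mq)$.

For each level $s<S$, a cluster contains $G\nu_s$ \emph{hubs}, which play the people of
Lemma~\ref{lem:count}, and $k_s$ \emph{probes} for each query $t$. Secrets are independent across clusters
and levels. This uses at most $(q+1)K(2^S-1)\le2h_0K\le\lfloor N/M\rfloor$ owners per cluster. The others
are \emph{fillers}. Hubs have one label. Probes, fillers and validation points all have a second label.

\textbf{The features.} For a query $t=(u,\theta,b)$ and a hub $j$ in group $g$, define the following
vectors of length $3n+1+p$, where $e_\theta,e_b$ are unit vectors:
\[
\xi_t=(u,\ \mathbf 1-u,\ e_\theta,\ e_b),\qquad
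\zeta_j=\big(2g,\ 0,\ (1-2\theta')_{\theta'=0}^n,\ (n+1)(Z_j-\mathbf 1)\big).
\]
Then $\norm{\xi_t}^2=n+2$, and $\ip{\xi_t}{\zeta_j}$ is an odd integer of magnitude at most $4n+1$. It is
positive exactly when $t$ counts $j$. Let $\Gamma$ be a perfect square larger than $(4n+3)^2S^2$ and than
all possible values of $\norm{\zeta_j}^2+1$. Put $\gamma=(4n+3)\sqrt\Gamma$. Place the points of cluster
$\iota\in[M]$ as follows. The last column is the squared distance to location $t$ of that cluster, minus
$\Gamma^2(n+2)$.
\[
\begin{array}{lll}
\text{validation location }t&(\Gamma\xi_t,\ 0,\ \iota\Omega)&\\
\text{hub }j\text{ of level }s&(\zeta_j,\ \gamma s,\ \iota\Omega+1)&
\gamma^2s^2-2\Gamma\ip{\xi_t}{\zeta_j}+\norm{\zeta_j}^2+1\\
\text{probe for }t'\text{ of level }s&(2\Gamma\xi_{t'},\ \gamma s,\ \iota\Omega)&
\gamma^2s^2+2\Gamma^2\norm{\xi_t-\xi_{t'}}^2\\
\text{filler}&(0,\ \gamma S,\ \iota\Omega)&\gamma^2S^2
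\end{array}
\]
The integer $\Omega\ge4$ exceeds every possible squared distance in the coordinates other than the last.
All coordinates can be taken to be integers of size $N^{O(1)}$.

Since $\gamma^2>(16n+6)\Gamma$, location $t$ ranks the levels $s=0,\dots,S-1$ of its own cluster first, in
order. Within a level, the order is
\[
\text{hubs counted by }t,\qquad\text{probes for }t,\qquad\text{hubs not counted by }t.
\]
The fillers and the other probes of the cluster come next, and then the other clusters.

\textbf{Hubness.} From cluster $\iota$, a record of cluster $\iota'$ has rank above
$|\iota-\iota'|N/(2M)$. So at most $1+4kM/N$ clusters can rank it within $k$. Each has at most $2m/M$
validation points, and $m/M\le4h_0\bar n_k$ for $k\ge K$. Hence
$n_k(j)\le2m/M+8mk/N\le16h_0\bar n_k$, and $h(D)\le h$ for all secrets.

\textbf{The scores.} Fix a cluster and a level $s$, and condition on all other secrets. Call a quantity
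\emph{fixed} if it does not depend on the remaining secrets. Let $i$ be a probe for $t$ in this cluster
and level. By Lemma~\ref{lem:formula}, $\sm_i$ is fixed. Her tail at a validation point is the sum of
$w_\ell$ over the ranks $\ell>K$ behind her that are held by hubs.

At another location of her cluster, all hubs of the cluster precede her, so the tail is fixed. At a
location of another cluster, the last coordinate decides every comparison between a hub of her cluster
and a non-hub. So that tail is also fixed.

At $t$ itself, let $x_t$ be the answer to query $t$ for this level. Let $o\le2k_s$ be the number of
records ranked in earlier levels. The hubs of level $s$ behind her hold ranks $o+k_s+x_t+1$ to
$o+k_s+G\nu_s$, all above $K$, and later hubs hold a fixed set of ranks. The sum of the weights
telescopes, and
\[
\phi_i=\frac{\pi_t}{o+k_s+x_t}+\text{fixed},
\]
where $\pi_t\ge1/(2Mq)$ is the fraction of the validation set at $t$.

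\textbf{Decoding.} Let $\mathrm{err}_t$ be the total error of a JDP mechanism on these $k_s$ probes.
Subtract the fixed terms from their scores, average, and divide by $\pi_t$. This estimates
$1/(o+k_s+x_t)$ to within $\mathrm{err}_t/(k_s\pi_t)$. The true value lies in $[1/(4k_s),1/k_s]$. Clip to
this interval, on which $x\mapsto1/x$ is $16k_s^2$-Lipschitz, and invert. We obtain $x_t$ to within
$32k_sMq\cdot\mathrm{err}_t$.

These estimates use only scores sent to probes, so they are $(\eps,\delta)$-differentially private in the
secrets of the hubs. Lemma~\ref{lem:count} applies because $G\nu_s\le N$, and gives
\[
\E\sum_t\mathrm{err}_t\ge\frac{\nu_s\sqrt G}{2560\,(n+1)\,k_sM}.
\]
Different clusters and levels have disjoint probes. Summing over them bounds the error averaged over the
secrets, and hence the worst-case error.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:main}}

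Let $\rho_0$ be $\rho$ with $h$ replaced by $h_0$. Since $h_0\ge h/32$, we have $\rho_0\ge\rho/6$.

\textbf{Case 1: $\rho_0^2\ge8\cdot3202$ (many levels).} Let $S\ge1$ be the largest integer with
$3202\cdot8^S\le\rho_0^2$. Take $n=0$, $\nu_s=k_s$ and $p=\lceil(40\eps K2^S)^2\rceil$. Since
$\eps K\ge1$,
\[
p\,2^S\le1601\cdot8^S(\eps K)^2\le\tfrac12\min\{h_0,\eps K\sqrt d\}.
\]
Also $\rho_0\ge1$ implies $\eps K\le\sqrt d$, so $p\le d/2$. The conditions of Lemma~\ref{lem:embed} hold,
and it gives $\Err(h)\ge S/2560\ge c\ln(1+\rho)$.

\textbf{Case 2: $\rho_0^2<8\cdot3202$ (one level).} Take $S=1$,
\[
p=\min\{h_0,\lfloor d/2\rfloor\},\qquad
\nu_0=\min\big\{K,\ \max\{1,\lfloor\sqrt p/(40\eps)\rfloor\}\big\}.
\]
Let $G$ be the largest power of two not exceeding $\max\{1,\min\{h_0/(p\log_2N),\ K/\nu_0\}\}$. Then
$G\nu_0\le K$, so $n+1\le\log_2N$. It follows that $q\le h_0$ and $p+3n+3\le d$, and
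Lemma~\ref{lem:embed} applies.

If $\nu_0=K$, then $G=1$ and $\Err(h)\ge1/2560$, which suffices because $\rho=O(1)$. Otherwise
$\sqrt p/(80\eps)\le\nu_0\le\sqrt p/\eps$. If $p=h_0$, then $Gp\ge h_0$. If $p=\lfloor d/2\rfloor$, then
$Gp\ge\frac12\min\{h_0/\log_2N,\ \eps K\sqrt p\}$. In both cases
$Gp\ge\min\{h_0,\eps K\sqrt d\}/(4\log_2N)$. Therefore
\[
\Err(h)\ge\frac{c\sqrt{Gp}}{\eps K\log N}\ge\frac{c'\rho}{\log^{3/2}N}
\ge c'\ln\Big(1+\frac{\rho}{\log^{3/2}N}\Big)
\]
for an absolute constant $c'>0$. This completes the proof of Theorem~\ref{thm:main}. \qed

\end{document}
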